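\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}

\begin{document}

\title{A Short Proof of the Stability of Wasserstein Shadow Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short, self-contained proof of Kim's stability theorem for the shadow, a Wasserstein projection onto the couplings of given marginals. The theorem consists of a H\"older bound for smooth Brenier potentials and a Lipschitz bound for potentials that are also strongly convex. They were previously derived from two different stability estimates for optimal transport maps. We obtain both, with the same constants, from one chain of inequalities and without either estimate. The main tool is the elementary fact that the square root of the Fenchel gap of a smooth convex function is Lipschitz in its first argument. Two-point examples show that the constants are sharp.
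\end{abstract}

\subjclass[2020]{49Q22, 49K40}
\keywords{Wasserstein projection, Shadow, Quantitative stability, Fenchel gap, Glaeser's inequality}
\maketitle

\section{Introduction}

In this paper, we revisit the stability of the \emph{shadow}, which gives a joint law new marginals at the least possible cost in Wasserstein distance. The construction is due to Eckstein and Nutz \cite{EN22}, and Kim, Kim and Park \cite{KKP26} use it to estimate joint laws from unpaired data. Kim \cite[Theorem 2.5]{Kim26} proved that the shadow is $\frac12$-H\"older stable when the Brenier potentials between the old and the new marginals are smooth, and Lipschitz stable when they are also strongly convex. The sample-complexity and transfer-learning guarantees of that paper are built on this theorem.

The proof in \cite{Kim26} passes through the stability of optimal transport maps. For Lipschitz maps, that theory starts from an argument of Ambrosio reported by Gigli \cite{Gig11}, which Li and Nochetto \cite{LN21} extend to perturbations of both marginals. Manole et al.\ \cite{MBNW24} and Balakrishnan and Manole \cite{BM25} obtain linear bounds under strong convexity. Kim proves a variant of the Li--Nochetto estimate, using a Bregman divergence and an intermediate transport problem, and deduces the H\"older bound from it. The Lipschitz bound is deduced from \cite[Theorem 3]{BM25}, in which the perturbation of the source needs a further argument \cite[Lemma 4 and Appendix C]{BM25}. In each case the marginal estimates are then summed and combined with a bound for an intermediate push-forward measure.

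We replace these two routes by a single direct one. Earlier arguments estimate the Fenchel gap $\varphi(x)+\varphi^*(v)-\langle x,v\rangle$, which behaves like a squared distance. We work with its \emph{square root}, which is Lipschitz in $x$. A change of the source measure then costs only a triangle inequality, with or without strong convexity. The result is one chain of inequalities, \eqref{eq:chain}, containing a free random vector $V$, and the two halves of the theorem are two choices of $V$. The same chain identifies the shadow. From optimal transport we need only the existence of optimal couplings and the gluing lemma.

The individual ingredients are not new. The square root of a nonnegative function with Lipschitz gradient is Lipschitz by Glaeser's inequality \cite{Gla63}; see also \cite{GG13}. The comparison of the Fenchel gap with $|v-\nabla\varphi(x)|^2$ underlies \cite{Gig11,LN21,MBNW24,BM25}. Our step \eqref{eq:exchange}, which tests an optimal coupling against a glued competitor, follows \cite[Lemma 4.1]{Kim26} and \cite{BM25}; a version for a fixed source appears in Wang and Wang \cite[Lemma 8]{WW26}. Our contribution is the use of Glaeser's inequality to move the source, and the resulting common proof of the two bounds.

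\subsection{Notation}
\begin{itemize}
\item $\bm{\mathcal X}=\mathcal X_1\times\dots\times\mathcal X_K$, where $\mathcal X_i\subseteq\R^{d_i}$. A subscript $i$ indicates the $i$-th block of a vector or the $i$-th marginal of a measure.
\item $|\cdot|$ is the Euclidean norm. A random vector $A$ has law $\Law(A)$ and norm $\|A\|:=(\E|A|^2)^{1/2}$. Thus $\|A\|^2=\sum_i\|A_i\|^2$.
\item $\mathcal P_2$ stands for probability measures with finite second moment, and $s(\xi):=\sqrt{\operatorname{tr}\operatorname{Cov}(\xi)}$.
\item For $\bm\mu=(\mu_i)$ and $\bm\nu=(\nu_i)$, we write $\bm W_2(\bm\mu,\bm\nu):=\bigl(\sum_iW_2^2(\mu_i,\nu_i)\bigr)^{1/2}$. The laws on $\bm{\mathcal X}$ with marginals $\mu_1,\dots,\mu_K$ form the set $\Pi(\bm\mu)$.
\end{itemize}

\subsection{Preliminaries: Couplings and Potentials}
For $\mu,\nu\in\mathcal P_2(\R^d)$, the distance $W_2(\mu,\nu)$ is the infimum of $\|A-B\|$ over $A\sim\mu$ and $B\sim\nu$. It is attained \cite[Theorem 4.1]{Vil09}, and a minimizing pair is called \emph{optimal}. Expanding the square shows that optimal pairs are those maximizing $\E\langle A,B\rangle$. We use the gluing lemma \cite[Chapter 1]{Vil09} in the following form: if the first marginal of $\gamma$ is $\Law(A)$, then on an enlarged probability space there is $B$ with $(A,B)\sim\gamma$.

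A $C^1$ \emph{Brenier potential} from $\mu$ to $\nu$ is a convex $\varphi\in C^1(\R^d)$ with $(\nabla\varphi)_\#\mu=\nu$. As in \cite[Lemma 4.1]{Kim26}, potentials are defined on the whole space, and the measures need not have densities. The conjugate of $\varphi$ is $\varphi^*(v):=\sup_z\{\langle z,v\rangle-\varphi(z)\}$. For $\beta>0$, we call $\varphi$ \emph{$\beta$-smooth} if $\nabla\varphi$ is $\beta$-Lipschitz. If $\varphi$ is $\beta$-smooth and $\alpha$-strongly convex, then
\begin{equation}\label{eq:taylor}
\frac\alpha2|h|^2\le\varphi(x+h)-\varphi(x)-\langle\nabla\varphi(x),h\rangle\le\frac\beta2|h|^2
\qquad\text{for all }x,h\in\R^d.
\end{equation}
Plain convexity is the case $\alpha=0$. In particular, $\varphi$ is integrable against every measure in $\mathcal P_2(\R^d)$.

\section{Stability of shadow and its sharpness}

\subsection{Stability}
A \emph{projection} of $\rho\in\mathcal P_2(\bm{\mathcal X})$ onto $\Pi(\bm\mu)$ is a minimizer of $W_2(\rho,\cdot)$ over $\Pi(\bm\mu)$.

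\begin{definition}[Shadow \cite{EN22}]
Take $U\sim\rho$. Given $U$, draw $Z_1,\dots,Z_K$ independently, each $Z_i$ from a kernel depending only on $U_i$ that makes $(U_i,Z_i)$ optimal for $W_2(\rho_i,\mu_i)$. The law of $Z$ is called a shadow of $\rho$ onto $\Pi(\bm\mu)$ and is written $\mathcal S(\rho;\bm\mu)$.
\end{definition}

A coupling of two joint laws also couples their marginals. Hence
\begin{equation}\label{eq:value}
W_2^2(\rho,\pi)\ge\sum_{i=1}^KW_2^2(\rho_i,\mu_i)\qquad\text{for all }\pi\in\Pi(\bm\mu),
\end{equation}
and the pair $(U,Z)$ shows that a shadow attains equality \cite[Lemma 3.2]{EN22}. So every shadow is a projection, and the projections are exactly the cases of equality in \eqref{eq:value}.

\begin{theorem}[Stability of shadow {\cite[Theorem 2.5]{Kim26}}]\label{thm:main}
Fix $\rho,\xi\in\mathcal P_2(\bm{\mathcal X})$, marginals $\bm\mu,\bm\nu\in\prod_i\mathcal P_2(\mathcal X_i)$, and an arbitrary projection $S(\xi;\bm\nu)$ of $\xi$ onto $\Pi(\bm\nu)$. Suppose that $\varphi_i$ is a $\beta_i$-smooth Brenier potential from $\rho_i$ to $\mu_i$ for every $i$, and put $\beta:=\max_i\beta_i$.
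\begin{enumerate}
\item[(i)] One has
\begin{equation}\label{eq:holder}
\begin{aligned}
\bm W_2(\bm\mu,\bm\nu)&\le W_2\bigl(\mathcal S(\rho;\bm\mu),S(\xi;\bm\nu)\bigr)\\
&\le 2\beta W_2(\rho,\xi)+\bm W_2(\bm\mu,\bm\nu)+2\sqrt{\beta s(\xi)\bm W_2(\bm\mu,\bm\nu)}.
\end{aligned}
\end{equation}
\item[(ii)] If moreover every $\varphi_i$ is $\alpha_i$-strongly convex with $\alpha_i>0$, and $\kappa:=\max_i(\beta_i/\alpha_i)$, then
\begin{equation}\label{eq:lipschitz}
\bm W_2(\bm\mu,\bm\nu)\le W_2\bigl(\mathcal S(\rho;\bm\mu),S(\xi;\bm\nu)\bigr)
\le 2\beta W_2(\rho,\xi)+\sqrt\kappa\,\bm W_2(\bm\mu,\bm\nu).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Sharpness}
The next statement is a complement and plays no role in the proof of Theorem~\ref{thm:main}. It shows that none of $2\beta$, $\sqrt\kappa$ and the factor $2$ before the square root can be reduced.

\begin{proposition}[Sharpness]\label{prop:sharp}
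Let $\bm{\mathcal X}=\R^2\times\R$ and $\beta>0$. Each of the following occurs in the setting of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Both upper bounds are attained, with $\bm\mu=\bm\nu$ and $\rho\ne\xi$.
\item[(ii)] For any given $\kappa\ge1$, the upper bound in \eqref{eq:lipschitz} is attained, with $\rho=\xi$ and $\bm\mu\ne\bm\nu$.
\item[(iii)] Along a family with $\rho=\xi$, $s(\xi)\to1$ and $\bm W_2(\bm\mu,\bm\nu)\downarrow0$, the ratio of $W_2(\mathcal S(\rho;\bm\mu),S(\xi;\bm\nu))$ to its upper bound in \eqref{eq:holder} tends to $1$.
\end{enumerate}
\end{proposition}

\section{Proof for stability and sharpness}

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with the square root of the Fenchel gap.

\begin{lemma}\label{lem:gap}
Let $\varphi:\R^d\to\R$ be convex and $\beta$-smooth, let $T=\nabla\varphi$, and set
\[
g(x,v):=\sqrt{2\beta\bigl(\varphi(x)+\varphi^*(v)-\langle x,v\rangle\bigr)}\in[0,\infty].
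\]
Then, for all $x,x',v\in\R^d$,
\[
|v-T(x)|\le g(x,v)\le g(x',v)+\beta|x-x'|,\qquad g(x,T(x))=0.
\]
If $\varphi$ is $\alpha$-strongly convex with $\alpha>0$, then also $g(x,v)\le\sqrt{\beta/\alpha}\,|v-T(x)|$.
\end{lemma}

\begin{proof}
We have $g(x,v)^2=2\beta\sup_h\{\langle v,h\rangle-\varphi(x+h)+\varphi(x)\}$. By \eqref{eq:taylor}, the expression in braces lies between
\[
\langle v-T(x),h\rangle-\tfrac\beta2|h|^2\qquad\text{and}\qquad\langle v-T(x),h\rangle-\tfrac\alpha2|h|^2,
\]
where $\alpha=0$ is allowed. Maximizing over $h$ gives every claim except the Lipschitz bound. That bound is trivial if $\varphi^*(v)=\infty$. Otherwise, \eqref{eq:taylor} and $|v-T(x)|\le g(x,v)$ give
\[
g(x+h,v)^2\le g(x,v)^2+2\beta\langle T(x)-v,h\rangle+\beta^2|h|^2\le\bigl(g(x,v)+\beta|h|\bigr)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are instances of \eqref{eq:value}. Write $a:=W_2(\rho,\xi)$, $b:=\bm W_2(\bm\mu,\bm\nu)$, $T_i:=\nabla\varphi_i$ and $T(\bm x):=(T_i(x_i))_i$. Let $g_i$ be the function of Lemma~\ref{lem:gap} for $(\varphi_i,\beta_i)$. For square-integrable random vectors, put $G(A,V):=\bigl(\sum_i\E\,g_i(A_i,V_i)^2\bigr)^{1/2}$. The lemma and Minkowski's inequality yield
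\begin{equation}\label{eq:G}
\|V-T(A)\|\le G(A,V)\le G(A',V)+\beta\|A-A'\|.
\end{equation}

\emph{The coupling.} Glue $U\sim\rho$, $X\sim\xi$ and $Y\sim S(\xi;\bm\nu)$ so that $(U,X)$ and $(X,Y)$ are optimal. Since $S(\xi;\bm\nu)$ is a projection, $\sum_i\|X_i-Y_i\|^2=\sum_iW_2^2(\xi_i,\nu_i)$, so every pair $(X_i,Y_i)$ is optimal. For each $i$, glue on $Z_i\sim\mu_i$ with $(Z_i,Y_i)$ optimal, and then $(U_i',X_i')$ such that $(Z_i,U_i',X_i')$ has the law of $(T_i(U_i),U_i,X_i)$. In particular $Z=T(U')$ almost surely. As squared norms add over blocks,
\[
\|U-X\|=\|U'-X'\|=a,\qquad\|T(U')-Y\|=b,
\]
and $\|X-X'\|\le\|X-\E X\|+\|X'-\E X\|=2s(\xi)$.

\emph{The chain.} Let $V$ be square-integrable with $G(U',V)<\infty$, so that $G(X,V)$ and $G(X',V)$ are finite by \eqref{eq:G}. Because $X_i'$ and $X_i$ have the same law, $\E\varphi_i(X_i')=\E\varphi_i(X_i)$, and the optimality of $(X_i,Y_i)$ gives $\E\langle X_i'-X_i,Y_i\rangle\le0$. With the Cauchy--Schwarz inequality, we get
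\begin{equation}\label{eq:exchange}
\begin{aligned}
G(X,V)^2-G(X',V)^2&=2\sum_i\beta_i\,\E\langle X_i'-X_i,V_i\rangle\\
&\le2\sum_i\beta_i\,\E\langle X_i'-X_i,V_i-Y_i\rangle\le4\beta s(\xi)\|V-Y\|.
\end{aligned}
\end{equation}
Now move the first argument of $G$ along $U\to X\to X'\to U'$, using \eqref{eq:G} for the outer steps and \eqref{eq:exchange} for the middle one:
\begin{equation}\label{eq:chain}
\begin{aligned}
\|V-T(U)\|\le G(U,V)&\le\beta a+G(X,V)\\
&\le\beta a+G(X',V)+2\sqrt{\beta s(\xi)\|V-Y\|}\\
&\le2\beta a+G(U',V)+2\sqrt{\beta s(\xi)\|V-Y\|}.
\end{aligned}
\end{equation}

(i) Take $V=T(U')$. Then $G(U',V)=0$ by Lemma~\ref{lem:gap}, and $\|V-Y\|=b$. Hence
\[
\|Y-T(U)\|\le b+\|V-T(U)\|\le b+2\beta a+2\sqrt{\beta s(\xi)b}.
\]

(ii) Take $V=Y$. Then $G(U',V)\le\sqrt\kappa\,\|Y-T(U')\|=\sqrt\kappa\,b$ by Lemma~\ref{lem:gap}. Hence
\[
\|Y-T(U)\|\le2\beta a+\sqrt\kappa\,b.
\]

Since $W_2(T_\#\rho,S(\xi;\bm\nu))\le\|Y-T(U)\|$, both upper bounds hold with $T_\#\rho$ in place of $\mathcal S(\rho;\bm\mu)$. For $(\xi,\bm\nu)=(\rho,\bm\mu)$, the first of them says that every projection of $\rho$ onto $\Pi(\bm\mu)$ equals $T_\#\rho$. Thus $\mathcal S(\rho;\bm\mu)=T_\#\rho$, and the theorem follows.
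\end{proof}

\begin{remark}
The two map estimates of \cite[Lemma 4.1]{Kim26} come out as by-products. When $K=1$, the pair $(X,Y)$ may be any optimal pair for $W_2(\xi,\nu)$, and \eqref{eq:G} and \eqref{eq:exchange} give
\[
\|V-T(X)\|^2\le\bigl(\beta a+G(U',V)\bigr)^2+4\beta s(\xi)\|V-Y\|.
\]
The same two choices of $V$ bound $\|Y-T(X)\|$ by $b+\sqrt{\beta^2a^2+4\beta s(\xi)b}$ and by $\beta a+\sqrt\kappa\,b$, respectively.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:sharp}}
The examples adapt the familiar pair of orthogonal two-point measures, between which every coupling is optimal; see \cite[Remark 3.7]{LN21}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\sigma$ be a uniform random sign. Take $M=\operatorname{diag}(\alpha,\beta)$ with $0\le\alpha\le\beta$, a number $r>0$, and $u,x,y\in\R^2$ with $\langle x,y\rangle=0$. Set $\varphi_1(z)=\frac12\langle z,Mz\rangle$, $\varphi_2(z)=\frac\beta2z^2$, and
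\[
\rho=\Law(\sigma u,\sigma r),\qquad\xi=\Law(\sigma x,\sigma r),\qquad\pi=\Law(\sigma y,\sigma\beta r).
\]
Let $\bm\mu$ be the marginals of $T_\#\rho=\Law(\sigma Mu,\sigma\beta r)$, and let $\bm\nu$ be those of $\pi$. Both $(\sigma x,\sigma y)$ and $(\sigma r,\sigma\beta r)$ are optimal pairs, so $\pi$ is a projection of $\xi$ onto $\Pi(\bm\nu)$. Keep $a$ and $b$ as above, and put $D:=W_2(\mathcal S(\rho;\bm\mu),\pi)$. The identity $W_2(\Law(\sigma p),\Law(\sigma q))=\min\{|p-q|,|p+q|\}$ gives
\[
b=\min\{|Mu-y|,\,|Mu+y|\},\qquad D^2=\min\{|Mu-y|^2,\,|Mu+y|^2+4\beta^2r^2\}.
\]

(i) Choose $\alpha=\beta$, $u=(1,0)$, $x=0$, $y=-\beta u$ and $r=1$. Then $a=1$, $b=0$ and $D=2\beta$.

(ii) Choose $\alpha=\beta/\kappa$, $u=x=(\alpha^{-1/2},\beta^{-1/2})$, $y=(\sqrt\alpha,-\sqrt\beta)$ and $r=\beta^{-1/2}$. Then $a=0$, $b=2\sqrt\alpha$ and $D=2\sqrt\beta=\sqrt\kappa\,b$.

(iii) Choose $\alpha=0$, $u=x=(1,t)$, $y=\beta(t^2,-t)$ and $r=t>0$. Then $a=0$, $b=\beta t^2$, $s(\xi)=\sqrt{1+2t^2}$ and $D=\beta t\sqrt{4+t^2}$. The upper bound in \eqref{eq:holder} equals $\beta t^2+2\beta t(1+2t^2)^{1/4}$. Both this bound and $D$ are asymptotic to $2\beta t$ as $t\downarrow0$.
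\end{proof}

\section{Conclusion}
Both stability bounds for the shadow follow from a triangle inequality for the square root of the Fenchel gap. The chain \eqref{eq:chain} also explains their form. The term $2\beta W_2(\rho,\xi)$ pays for passing from $\rho$ to $\xi$ and back, and strong convexity is used only to bound the gap at the end of the path.

The method does require smooth potentials, since Lemma~\ref{lem:gap} fails without them. For optimal plans on compact sets, Ford \cite{For26} obtains stability from the regularity of one marginal instead, and such estimates are a natural starting point for shadows with nonsmooth potentials.

\end{document}
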